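# Removing Length-Dependency from Context-Free Grammars: Hairpin Insertions and Word Problems of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Letting the probability of a rule depend on the length of the generated subword takes stochastic context-free grammars beyond the context-free languages. We study when this extra power can be used, allowing finitely many symbols but arbitrary, even non-computable, dependence on lengths and positions. Our main result is a non-uniform Muller–Schupp theorem: such a grammar generates the word problem of a finitely generated group if and only if the group is virtually free. For any other group it is correct on only finitely many of the lengths that occur in the word problem. We also show that a language with arbitrary hairpins over fresh letters inserted is generated by such a grammar only if the original language is context-free. The analogous statement holds for exact probabilities when the hairpins are drawn independently from a distribution of full support. In contrast, invariance under insertion of a single unpaired letter does not force a length-dependent language to be context-free.

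**Keywords:** stochastic context-free grammar; length-dependency; advice; word problem; Muller–Schupp theorem; neutral letter

## 1. Introduction

Stochastic context-free grammars (SCFGs) are a standard model for RNA secondary structure [1]. Weinberg and Nebel [2] introduced length-dependent SCFGs (LSCFGs), in which the probability of a rule varies with the length of the subword it generates. They observed that this yields non-context-free languages such as $\{a^{n^2}\}$ and asked for the properties of the new class. Weinberg's dissertation [3] adds dependence on positions and treats hierarchies, automata, closure and decidability.

A related model is the class CFL/$n$ of context-free languages with advice [4,5]. Here a pushdown automaton reads, in parallel with its input, a string that depends only on the input length. Pumping arguments fail for all these models because pumping changes lengths. The usual substitute is to count and exchange subwords at fixed positions [5–7]. In this way Yamakami [5] showed that the language with equally many occurrences of six letters (and a padding letter) is not in CFL/$n$.

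Examples like $\{a^{n^2}\}$ depend on exact lengths, whereas families of RNA molecules tolerate insertions. It is thus natural to ask whether length-dependency adds anything once insertions are allowed. In logic this kind of question is known as the Crane Beach conjecture [8]. For finite automata the answer is negative: a language that is regular with advice and has a neutral letter is regular [9].

For grammars the answer depends on what is inserted. After the definitions in Section 2, we show in Section 3 that a neutral letter is not enough: there are undecidable length-dependent languages with a neutral letter. In Section 4 we show that hairpins are enough. If arbitrary hairpins over fresh letters may be inserted, then length-dependency, position-dependency and advice can all be removed. For independently drawn hairpins of full support this holds even for the probabilities.

Section 5 contains the main result. It concerns word problems of groups, where the inserted material uses the same letters as the rest of the word and can cancel against it. Two such languages are familiar from RNA. Read $U$ as $A^{-1}$ and $C$ as $G^{-1}$, and ignore minimal loop lengths. A sequence can be paired completely without pseudoknots iff it is trivial in the free group. It can be paired completely with pseudoknots allowed iff it is trivial in $\mathbb Z^2$.

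Muller and Schupp [10], together with Dunwoody [11], proved that a finitely generated group has a context-free word problem iff it is virtually free, i.e., has a free subgroup of finite index. We prove that the same groups result when the rules may depend arbitrarily on lengths and positions, and even when the grammar has to be correct for only infinitely many of the lengths occurring in the word problem. To our knowledge this was not known even for CFL/$n$.

The proof in [10] starts from the fact that finitely many symbols stand for finitely many group elements. In our setting a symbol may stand for a different element at every pair of positions. For amenable groups we overcome this by counting. For non-amenable groups we combine Ramsey's theorem, used as in the collapse results of [8], with random insertions built from a paradoxical decomposition of the group.

## 2. Formal Definitions

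We use standard facts on context-free grammars freely [12]. A word of length $n$ has the *points* $0,\dots,n$. The *span* of a node in a parse tree is the interval $(i,j)$ such that the node generates the letters $i+1,\dots,j$.

A *length-dependent grammar* is a context-free grammar in which every rule has an arbitrary set of lengths $j-i$ at which it may be applied [2]. Section 3 uses this model. The other results hold for the following more general one.

**Definition 1.** A *positional grammar* is a tuple $G=(I,T,R,S,\omega)$. Here $(I,T,R,S)$ is a context-free grammar with intermediate symbols $I$, terminals $T$ and rules of the forms $A\to BC$, $A\to B$, $A\to a$, $A\to\epsilon$. The function $\omega$ assigns a non-negative real weight to each rule application. The weight may depend arbitrarily on the rule, the length $n$ of the whole word, the span and, for $A\to BC$, the point at which $B$ ends.

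The weight of a parse tree is the product of the weights of its rule applications, and the tree is *valid* if its weight is positive. The weight of a word is the sum of the weights of its parse trees. $L(G)$ is the set of words of positive weight.

**Note 1.** Every LSCFG can be written as a positional grammar with the same word probabilities. Split the right-hand sides using fresh symbols, put all factors belonging to a rule on its first piece, and put the probability of the total length on a new start rule. Weights $0$ and $1$ give the length-dependent grammars and the position-and-length-dependent grammars of [3]. For a language in CFL/$n$, take a grammar in Chomsky normal form over pairs (letter, advice letter), and let each terminal rule test the advice letter at its position.

We will often use the following *exchange property*. Suppose two valid trees for words of the same length each contain a node with symbol $A$ and span $(i,j)$. Then exchanging the subtrees at these nodes gives valid trees.

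**Definition 2.** A *bracketing* of $(0,n)$, $n\ge1$, is a binary tree of intervals with root $(0,n)$ in which every interval $(i,l)$ with $l-i\geq2$ has two children $(i,j)$ and $(j,l)$, $i<j<l$.

The non-empty spans of a parse tree form a bracketing.

**Lemma 1.** *Let $m\ge 1$ and let $f:\{0,\dots,n\}\to\{0,\dots,m\}$ be non-decreasing and onto. If $(i,j)$ runs through a bracketing of $(0,n)$, the intervals $(f(i),f(j))$ with $f(i)<f(j)$ form a bracketing of $(0,m)$.*

**Proof.** We use induction on $n$, the case $n=1$ being clear. Let the root be split at $j$. If $f(j)\in\{0,m\}$, one half contributes nothing and the other gives a bracketing of $(0,m)$. Otherwise the halves give bracketings of $(0,f(j))$ and $(f(j),m)$. □

We will place the important letters of a word at selected positions and fill the gaps with insertions.

**Definition 3.** Given $n$, a sequence of *anchors* consists of even numbers $0<p_1<\dots<p_m\le n$. Put $p_0=0$ and $p_{m+1}=n+1$. The points $p_s,\dots,p_{s+1}-1$ form *stretch* $s$, for $0\le s\le m$. The *depth* of a point $i$ in stretch $s$ is $\min(i-p_s,\ p_{s+1}-1-i)$.

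For $1\le p<q\le n$ and $a,b\geq 0$, let $N_{a,b}(p,q)$ be the set of intervals $(i,j)$, $0\le i<j\le n$, such that
$$i\in\{p'+a,\ p'-1-a\},\qquad j\in\{q'+b,\ q'-1-b\}\qquad\text{for some } p',q'\in\{0,p,q,n+1\}.$$

Clearly $|N_{a,b}(p,q)|\le64$. If the anchors are taken from a set $P$ with at least two elements, then every interval whose ends have depths $a$ and $b$ lies in $N_{a,b}(p,q)$ for some $p<q$ in $P$.

**Lemma 2.** *Let $Y$ be a countable set, and for infinitely many $n$ let sets $F_n(p,q)\subseteq Y$, $1\le p<q\le n$, be given. Then there is $F\subseteq Y$ with the following property. For every finite $Y_0\subseteq Y$ and every $M$ there are one of these $n$ and a set $P$ of $M$ even numbers in $[1,n]$ such that*
$$F_n(p,q)\cap Y_0=F\cap Y_0\quad\text{for all } p<q \text{ in } P.$$

**Proof.** Let $Y_1\subseteq Y_2\subseteq\cdots$ be finite sets with union $Y$. For each $r$, Ramsey's theorem gives an $n$ and $r$ even numbers in $[1,n]$ on whose pairs $F_n(p,q)\cap Y_r$ has a constant value $F^{(r)}$. Let $F$ be the pointwise limit of a subsequence of the $F^{(r)}$. □

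The set $F$ does not depend on $M$. Each finite part of $F$ is contained in some $F_n(p,q)$.

## 3. Inserting Unpaired Bases

A letter $e$ is *neutral* for $L$ if $uv\in L\Leftrightarrow uev\in L$ for all words $u,v$. One might expect a neutral letter to make lengths useless. However, a grammar can store a number in the position at which it cuts a long gap.

Let $z_j=b^4ab^8a\cdots ab^{2^{j+2}}$, a word with $j\geq 0$ letters $a$.

**Theorem 3.** *For every $J\subseteq\mathbb N$ some length-dependent grammar generates a language $L_J\subseteq\{a,b,e\}^*$ with neutral letter $e$ such that $z_j\in L_J$ iff $j\in J$. In particular, $L_J$ is not context-free if $J$ is undecidable.*

**Proof.** Let $\nu(l)$ be the exponent of $2$ in $l\geq1$. For $r\in\{0,1\}$ put
$$D_r=\{2^i(4x+1)\mid i,x\ge0,\ i\equiv r \bmod 2\}.$$
Let $G_J$ have axiom $S$ and the following rules.

| Rule | Allowed lengths |
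|---|---|
| $S\to QE$ | all |
| $Q\to A_0\mid A_1$ | $l$ with $\nu(l)\in J$ |
| $A_0\to b\mid e$ | all |
| $A_{1-r}\to A_rB_r$ | $D_{1-r}$ |
| $B_r\to EaE$ | $D_r$ |
| $E\to bE\mid eE\mid\epsilon$ | all |

Suppose $l,l'\in D_r$ and $l+l'\in D_{1-r}$. Then $\nu(l)=\nu(l')$, since otherwise $\nu(l+l')=\min(\nu(l),\nu(l'))$ would have the wrong parity. The odd parts of $l$ and $l'$ are both $1$ modulo $4$, so $\nu(l+l')=\nu(l)+1$. By induction, every word $w$ derived from $A_r$ has $|w|\in D_r$ and contains exactly $\nu(|w|)$ letters $a$. Thus in every word of $L(G_J)$ the number of letters $a$ belongs to $J$.

Conversely, let $j\in J$ and let $w$ become $z_j$ when the letters $e$ are erased. Put $l_0=1$. For $1\le i\le j$, at least $2^{i+2}$ consecutive prefixes of $w$ contain exactly $i$ letters $a$. One of them has a length $l_i\equiv2^i \pmod{2^{i+2}}$. For $0\le i<j$ we get $l_{i+1}-l_i\equiv2^i\pmod{2^{i+2}}$. These prefixes give a derivation of $w$ in $G_J$.

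A word $b^{n_0}ab^{n_1}\cdots ab^{n_j}$ is none of the $z_i$ iff $n_0\ne4$ or $n_{i+1}\ne2n_i$ for some $i$. This is a context-free condition. Hence the set $L'$ of words that do not become any $z_i$ on erasing $e$ is context-free. The union $L_J=L'\cup L(G_J)$ is generated by a length-dependent grammar. It contains exactly the words that do not become some $z_j$ with $j\notin J$, so $e$ is neutral. □

## 4. Inserting Hairpins

A grammar cannot cut a hairpin for free, since it must remember the open base pairs. We show that this makes lengths useless.

**Definition 4.** For $u\in\{0,1\}^*$ let $\bar u\in\{\bar0,\bar1\}^*$ be its reversed complement. The set of *hairpins* is $H=\{u\,o\,\bar u\mid u\in\{0,1\}^*\}$, where $o$ is a loop letter. Let $\Sigma$ be a finite alphabet containing none of these five letters. A *decoration* of $v=c_1\cdots c_m\in\Sigma^*$ is a word $h_0c_1h_1\cdots c_mh_m$ with all $h_s\in H$.

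**Theorem 4.**

*(a) Let $L\subseteq\Sigma^*$. The set of all decorations of words in $L$ is generated by a positional grammar iff $L$ is context-free.*

*(b) Let $f$ be a probability distribution on $\Sigma^*$, and let $g$ be one on $H$ with $g(h)>0$ for all $h$. Suppose a positional grammar gives weight $f(v)\prod_s g(h_s)$ to each decoration of each $v$, and weight $0$ to all other words. Then $f$ is the distribution of an ordinary SCFG.*

**Proof.** The "if" part of (a) is clear. Let $G$ be a grammar as in (a) or (b), with $k$ intermediate symbols. All words of $L(G)$ are decorations and so have odd length.

*Step 1: Avoiding deep cuts.* Call a node *crossing* if its subword contains a letter of $\Sigma$. The *stack* at a point of a decoration is the string of those letters $0,1$ to its left whose partners lie to its right. It is determined by the part of the current hairpin left of the point, and also by the part right of the point.

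Take two crossing nodes with the same symbol and span in valid trees for $xyz$ and $x'y'z'$, both of length $n$, with subwords $y$ and $y'$. By the exchange property $xy'z$ is a decoration. At the left end of the node, its stack agrees with that of $xyz$ because of $x$, and with that of $x'y'z'$ because of $y'$. The right end is symmetric. So $n$, the symbol and the span determine the two stacks of a crossing node.

For odd $n$, consider all crossing nodes of valid trees whose stacks have lengths $a,b$ and whose span lies in $N_{a,b}(p,q)$, for any $a,b$. Let $F_n(p,q)$ contain the longer stack of each such node (the left one in case of a tie). This set has at most $\varphi(d)=64k(2d+1)$ strings of length $d$. The same bound holds for the set $F$ given by Lemma 2. Fix $\rho$ with $\sum_{d\ge\rho}\varphi(d)2^{-d}<1/2$.

Given $M\geq2$, choose $D\ge\rho$ with $M^2\sum_{d\ge D}\varphi(d)2^{-d}<1/2$. Take $n$ and $P$ from Lemma 2, with $Y_0$ the set of strings shorter than $D$. With positive probability, a uniformly random infinite bit string $\beta$ has no prefix of length at least $\rho$ in any $F_n(p,q)$ with $p<q$ in $P$. Fix such a $\beta$.

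For $v\in\Sigma^m$, $m\geq1$, and a set $Q\subseteq P$ of $m$ anchors, let $w(v,Q)$ be the decoration of length $n$ that has the letters of $v$ at the positions $Q$ and in which every $u$ is a prefix of $\beta$. Its hairpins fill the stretches, and the stack at a point of depth $d$ is the prefix of $\beta$ of length $d$. Hence, in a valid tree for $w(v,Q)$, both ends of every crossing node have depth less than $\rho$.

*Step 2: Outlines.* Consider a crossing node of such a tree, with ends in the stretches $s<t$. Its *type* consists of

- its symbol,
- for each end, its depth and the half of its stretch in which it lies,
- three flags, stating whether $s=0$, whether $t=s+1$ and whether $t=m$.

The set of possible types is finite and independent of $M$.

For each pair $(s,t)$ that occurs, keep only the highest crossing node with ends in these stretches. By Lemma 1 the kept nodes form a binary tree with $m$ leaves. Labelled with the types, and at the leaves also with the letters of $v$, this tree is the *outline* of the parse tree. More generally, any tree labelled in this way whose flags agree with its shape is called an outline.

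Let $\tau$ be an outline with yield $v$. In case (a), let $W_Q(\tau)$ be $1$ if some valid tree for $w(v,Q)$ has outline $\tau$, and $0$ otherwise. In case (b), let $W_Q(\tau)$ be the total weight of these trees divided by $\prod_s g(h_s)$. Letting $\tau$ run over the finitely many outlines with yield $v$, we have
$$\text{(a)}\quad\max_\tau W_Q(\tau)=1\iff v\in L,\qquad\qquad\text{(b)}\quad\sum_\tau W_Q(\tau)=f(v).\tag{1}$$
In both cases $0\le W_Q(\tau)\le 1$.

Write $\tau=C[\sigma]$, where $\sigma$ is a subtree whose root belongs to the stretches $s<t$ and $C$ is the remaining context. The symbol and span of that root are determined by its type and the four *boundary anchors* $p_s,p_{s+1},p_t,p_{t+1}$. A parse tree with outline $\tau$ consists of a part outside this node and a part inside it, and these can be chosen independently. The conditions on the outer part, and its weight, involve only $C$ and the anchors $p_0,\dots,p_{s+1},p_t,\dots,p_{m+1}$. Those on the inner part involve only $\sigma$ and $p_s,\dots,p_{t+1}$. Assign $g(h_{s+1}),\dots,g(h_{t-1})$ to the inner part and the other hairpin factors to the outer part. Then $W_Q(\tau)$ is the product of an outer and an inner factor with these dependencies.

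*Step 3: Removing the positions.* For each $r$, take $M$ so large that, by Ramsey's theorem, $P$ has a subset $P_r$ of $r$ elements with the following property: for every outline $\tau$ with at most $r$ leaves, $W_Q(\tau)$ varies by at most $1/r$ over $Q\subseteq P_r$. Along a subsequence of $r$ these values converge, for every $\tau$, to a limit $W(\tau)$. It again satisfies (1), and in case (a) it is $0$ or $1$.

Let $C[\sigma]$ and $C'[\sigma']$ be outlines in which the roots of $\sigma$ and $\sigma'$ have the same type. The flags determine which boundary anchors coincide and which equal $0$ or $n+1$. For large $r$ we can therefore choose the same boundary anchors for both outlines, leaving enough elements of $P_r$ before, between and after them for the other anchors. Applying the factorisation from Step 2 to all four combinations and passing to the limit gives
$$W(C[\sigma])\,W(C'[\sigma'])=W(C[\sigma'])\,W(C'[\sigma]).\tag{2}$$

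*Step 4: The ordinary grammar.* What remains is the rank-one case of the usual reconstruction of a tree series from its Hankel matrix [13]. Call a type *live* if it occurs in an outline with $W>0$. For each live type $X$ fix such an outline $C_X[\sigma_X]$, where the root of $\sigma_X$ has type $X$. For a subtree $\sigma$ with root type $X$ put
$$\mu(\sigma)=W(C_X[\sigma])/W(C_X[\sigma_X]).$$
By (2), $W(C[\sigma])=W(C[\sigma_X])\mu(\sigma)$ for every context $C$ that fits $\sigma$. Using this twice, for $\sigma_1,\sigma_2$ with live root types $Y,Z$, gives
$$\mu(X(\sigma_1,\sigma_2))=\mu(X(\sigma_Y,\sigma_Z))\,\mu(\sigma_1)\,\mu(\sigma_2).$$

Take the live types and a new axiom $S'$ as intermediate symbols. Whenever the flags are compatible, introduce the rules

- $X\to YZ$ with weight $\mu(X(\sigma_Y,\sigma_Z))$,
- $X\to c$ with weight $\mu(X(c))$, where $X(c)$ is the leaf with type $X$ and letter $c$,
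- $S'\to X$ with weight $W(\sigma_X)$, if the flags $s=0$ and $t=m$ are set in $X$.

By induction, the parse tree corresponding to an outline $\tau$ has weight $W(\tau)$. Outlines containing a type that is not live have $W=0$. Add $S'\to\epsilon$, with weight $f(\epsilon)$ in case (b), and with weight $1$ in case (a) if $\epsilon\in L$.

In case (a), the rules of positive weight generate $L$ by (1). In case (b), each $v$ has weight $f(v)$, and we renormalise as in [14]. The total weight $z_X$ of the trees with root $X$ satisfies $1\le z_X\le1/W(C_X[\sigma_X])$, and $z_{S'}=1$. Multiply the weight of each rule by the values $z$ of the intermediate symbols on its right-hand side and divide by that of its left-hand side. This gives an SCFG with the same weights of complete trees. □

## 5. Word Problems of Groups

Let $\Gamma$ be a group, $T$ a finite non-empty alphabet and $\pi:T^*\to\Gamma$ a surjective monoid homomorphism. The *word problem* is $\mathrm{WP}=\pi^{-1}(1)$. We assume neither a neutral letter nor a finite presentation. A positional grammar $G$ is *exact at* $n$ if
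$$L(G)\cap T^n=\mathrm{WP}\cap T^n\neq\emptyset.$$

### 5.1. Narrow Groups

We first translate grammars into a property that does not refer to a fixed generating set.

**Definition 5.** Let $X$ be a finite subset of a group $\Lambda$. An *$X$-walk* of length $n$ is a sequence $x_0,\dots,x_n$ in $\Lambda$ whose *steps* $x_{i-1}^{-1}x_i$ lie in $X$. It is *closed* if $x_0=x_n$. Given sets $C_n(i,j)\subseteq\Lambda$, an interval $(i,j)$ is *good* for the walk if $x_i^{-1}x_j\in C_n(i,j)$.

The group $\Lambda$ is *narrow* if for every finite $X\subseteq\Lambda$ there is a $k$ such that the following holds for infinitely many $n$. There are sets $C_n(i,j)$ of at most $k$ elements each, such that every closed $X$-walk of length $n$ has a bracketing consisting of good intervals.

Subgroups of narrow groups are narrow.

**Lemma 5.** *If a positional grammar is exact at infinitely many lengths, then $\Gamma$ has a narrow subgroup of finite index.*

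**Proof.** Let $d$ be the length of a non-empty word in $\mathrm{WP}$, and let $\Lambda=\{\pi(w)\mid d\text{ divides }|w|\}$. If $d$ divides $|w|$ and $\pi(v)=\pi(w)^{-1}$, then $v(wv)^{d-1}$ also represents $\pi(w)^{-1}$ and has length divisible by $d$. So $\Lambda$ is a subgroup. It has finite index because the cosets $\Lambda\pi(v)$, $|v|<d$, cover $\Gamma$.

Let $X\subseteq\Lambda$ be finite. By padding with the trivial word of length $d$, we represent the elements $\xi\in X$ by words $w_\xi$ of a common length $\lambda\geq1$. Infinitely many exact lengths are congruent modulo $\lambda$. Let $n_0$ be one of them and take $z\in\mathrm{WP}$ of length $n_0$. Then $n'=\lambda n+n_0$ is exact for infinitely many $n\ge1$. Fix such an $n$.

By the exchange property and cancellation in $\Gamma$, all nodes with the same symbol and span in valid trees for words of length $n'$ generate subwords with the same image under $\pi$. So at most $|I|$ group elements occur at each span.

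A closed $X$-walk with steps $\xi_1,\dots,\xi_n$ gives the word $w_{\xi_1}\cdots w_{\xi_n}z\in\mathrm{WP}$. Apply Lemma 1 to a valid tree for this word, with $f(i)=\min(\lfloor i/\lambda\rfloor,n)$. If $(s,t)$ is the image of a span $(i,j)$ carrying the element $\gamma$, then
$$x_s^{-1}x_t=\pi(u)\,\gamma\,\pi(u')^{-1},$$
where $u$ is the subword between the points $\lambda s$ and $i$, and $u'$ is the subword between $\lambda t$ and $j$. Both have length at most $\lambda+n_0$. For given $(s,t)$, the number of choices of $i,j,u,u',\gamma$ is thus bounded independently of $n$. The resulting elements of $\Lambda$ form $C_n(s,t)$. □

### 5.2. Amenable Groups

**Lemma 6.** *The group $\mathbb Z^2$ is not narrow.*

**Proof.** Suppose it is. Take $X=\{-9,\dots,9\}^2$, the corresponding $k$, and a large $n$ for which the sets $C_n(i,j)$ exist. Let $e_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$, and let $U,V$ be independent and uniform in $[0,n]^2$. Since $2\sqrt2\pi<9$,
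$$x_i=(\lfloor U\cdot e_i\rfloor,\lfloor V\cdot e_i\rfloor)$$
is a closed $X$-walk.

Consider triples $i<j<l$ with $n/4<l-i\le3n/4$. Let $m\le m'$ be the two numbers $j-i$ and $l-j$, and call $m$ the *size* of the triple. We have $m\le 3n/8$ and $n/8<m'\le 3n/4$. The formula for the area of an inscribed triangle gives
$$|\det(e_j-e_i,\ e_l-e_j)|=4\sin\frac{\pi m}n\sin\frac{\pi m'}n\sin\frac{\pi(m+m')}n\ \ge\ 4\cdot\frac{2m}n\sin\frac\pi8\sin\frac\pi4>\frac{2m}n .$$
Prescribing $x_j-x_i$ and $x_l-x_j$ therefore confines each of $U,V$ to a parallelogram of area at most $2n/m$. So $(i,j)$ and $(j,l)$ are both good with probability at most $4k^2/(m^2n^2)$. There are at most $2n^2$ triples of size $m$. Hence the expected total size of the triples with both intervals good is at most
$$\sum_{m\le n}8k^2/m\le8k^2(1+\ln n).$$

On the other hand, descend from the root of a good bracketing, always into a longest child. The first interval of length at most $3n/4$ is longer than $3n/8$. From there until the length is at most $n/4$, each split is a triple with both intervals good, and the sizes of these triples add up to at least $n/8$. For large $n$ this is a contradiction. □

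We now use two facts about the random walk from $x_0=1$ whose steps are independent and uniform in a finite symmetric generating set $X\ni1$ of a group $\Lambda$. Let $q(r)=\max_\gamma\Pr(x_r=\gamma)$, which is non-increasing in $r$.

- If $\Lambda$ is not virtually nilpotent, then $q(r)=O(r^{-d})$ for every $d$. This combines Gromov's theorem [15], in the form given in [16], with Varopoulos' bound [17].
- The limit of $\Pr(x_n=1)^{1/n}$ exists, and it equals $1$ iff $\Lambda$ is amenable (Kesten [18]).

**Lemma 7.** *A finitely generated narrow amenable group is virtually cyclic.*

**Proof.** Suppose first that the group is not virtually nilpotent. Take $X$ as above and the corresponding $k$. Fix $r$ with $740r^2\sqrt{kq(r)}\le1/2$. Let $n\ge4r$ be a length for which the sets $C_n(i,j)$ exist.

Go through a bracketing from the leaves upwards. *Mark* an interval if at least $2r$ of its steps lie in no marked proper subinterval, and call these its *own* steps. A marked interval has fewer than $4r$ own steps, and fewer than $2r$ steps remain unowned at the end. So the number $m$ of marked intervals is at least $n/(8r)$.

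The marked intervals form a forest under inclusion. At least $m/2$ of them have at most one child in this forest. The own steps of such an interval form at most two runs, so one of these runs has length at least $r$.

Fix a family of $m$ intervals that arises in this way. Reveal the steps of the random walk interval by interval, children before parents, leaving the long run of an interval (if it has one) until last. Given everything revealed before, the interval is good only if the product along its long run takes one of $k$ values. This has probability at most $kq(r)$. So all $m$ intervals are good with probability at most $(kq(r))^{m/2}$.

Such a family is determined by a well-formed word of $2m$ brackets and a non-decreasing sequence of $2m$ points. Since $n\le 8rm$, the number of families is at most
$$4^m\binom{n+2m}{2m}\le4^m\big(e(4r+1)\big)^{2m}\le(740r^2)^m .$$
Every closed walk has a good bracketing, so
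$$\Pr(x_n=1)\le\sum_{m\ge n/(8r)}2^{-m}\le2\cdot2^{-n/(8r)}$$
for infinitely many $n$. This contradicts amenability.

Hence the group is virtually nilpotent and has a torsion-free nilpotent subgroup $N$ of finite index. By Lemma 6, $N$ does not contain $\mathbb Z^2$. If $N$ is non-trivial, its centre is therefore infinite cyclic. The quotient of $N$ by its centre is torsion-free, so a non-central element together with the centre would generate $\mathbb Z^2$. Thus $N$ is cyclic. □

### 5.3. Non-Amenable Groups

Throughout this subsection $\Lambda$ is finitely generated, narrow and non-amenable. Counting all walks does not help here, since closed walks are exponentially rare in free groups too. Instead we attach random insertions to one cycle.

Non-amenability provides two injections $\phi_0,\phi_1:\Lambda\to\Lambda$ with disjoint images such that the elements $x^{-1}\phi_b(x)$ take only finitely many values. This is a standard form of Tarski's theorem on paradoxical decompositions [19, Section 4.9]. Let $X$ be a finite symmetric generating set containing $1$ and these values. Write $|\gamma|$ for word length over $X$ and $\operatorname{dist}(x,y)=|x^{-1}y|$.

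For a bit string $\sigma=b_1\cdots b_a$ put $x[\sigma]=\phi_{b_a}(\cdots\phi_{b_1}(x)\cdots)$. Then $\operatorname{dist}(x,x[\sigma])\le a$, and
$$(x,\sigma)\mapsto x[\sigma]\quad\text{is injective on }\Lambda\times\{0,1\}^a\text{ for each }a.\tag{3}$$
By (3), insertions attached at different places never meet at equal depth.

A *cycle* is a closed $X$-walk $y_0,\dots,y_\ell$ with $\ell\ge3$ whose vertices $y_0,\dots,y_{\ell-1}$ are distinct. We view it as a polygon with corners $0,\dots,\ell$, where the side $(0,\ell)$ joins two copies of $y_0$. A bracketing of $(0,\ell)$ is then a *triangulation* of the polygon, and its intervals other than the sides are the *diagonals*. A diagonal $(s,t)$ is *$\kappa$-long* if $\operatorname{dist}(y_s,y_t)>\kappa$.

**Lemma 8.** *There is an integer $\kappa\ge1$ with the following property. For every cycle and every set $B$ of its vertices there is a triangulation in which at most $2|B|$ ordered pairs of distinct vertices of $B$ are joined by a path of $\kappa$-long diagonals.*

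**Proof.** Take $k$ and the sets $C_n(i,j)$ for $X$. Let $F_n(p,q)$ consist of all triples $(a,b,\gamma)$ with $\gamma\in C_n(i,j)$ for some $(i,j)\in N_{a,b}(p,q)$, together with their *reversals* $(b,a,\gamma^{-1})$. For each $(a,b)$ it contains at most $K=128k$ triples. The set $F$ given by Lemma 2 obeys the same bound and is closed under reversal. Choose $\rho$ with
$$\theta:=\sum_{a+b\ge\rho}K\,2^{-(a+b)/2}\le\frac12 .$$
Call a triple *deep* if $a+b\ge\rho$. Only finitely many triples of $F$ are not deep. Let $\kappa\ge1$ be an upper bound for $a+|\gamma|+b$ on them. All these choices are independent of the cycle.

Now fix a cycle and $B$. Give each vertex $y$ an independent uniformly random infinite bit string $\beta_y$. Write $y\langle a\rangle=y[\sigma]$, where $\sigma$ is the prefix of $\beta_y$ of length $a$. A triple $(a,b,\gamma)$ *links* $y$ to a vertex $y'\ne y$ if
$$y\langle a\rangle\,\gamma=y'\langle b\rangle .$$
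In that case its reversal links $y'$ to $y$, and
$$\operatorname{dist}(y,y')\le a+|\gamma|+b,\qquad|\gamma|\le a+\ell+b.\tag{4}$$
Once the triple and $\beta_y$ are known, (3) leaves at most one candidate for $y'$ and prescribes the first $b$ bits of $\beta_{y'}$. By symmetry, a fixed triple links two fixed vertices with probability at most $2^{-\max(a,b)}$.

*Claim 1. With probability greater than $1/2$, there is a triangulation in which the ends of every diagonal are linked by a triple of $F$.*

Choose $D$ with $\ell^4\sum_{a+b\ge D}K2^{-\max(a,b)}<1/2$. Let $Y_0$ be the finite set of triples with $a+b<D$ and $|\gamma|\le\ell+D$. Take $n$ and a set $P$ of $\ell$ anchors from Lemma 2. These do not depend on the $\beta_y$.

For a point $i$ of depth $a$ in stretch $s$ put $x_i=y_s\langle a\rangle$. This is a closed $X$-walk of length $n$: in stretch $s$ it moves away from $y_s$ and returns the same way, and between stretches it takes one step of the cycle. Take a good bracketing of this walk and apply Lemma 1, mapping each point to the number of its stretch. We obtain a triangulation in which the ends of each diagonal are linked by a triple of some $F_n(p,q)$, $p<q$ in $P$.

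If this triple has $a+b<D$, then it lies in $Y_0$ by (4), and hence in $F$. There are at most $\ell^2$ pairs of vertices and at most $\ell^2$ pairs of anchors. So by the choice of $D$, the probability that any two vertices are linked by a triple of these sets with $a+b\ge D$ is less than $1/2$. This proves Claim 1.

*Claim 2. The expected number of ordered pairs of distinct vertices of $B$ that are joined by a path of links with deep triples of $F$ is at most $|B|$.*

It suffices to count paths $z_0,\dots,z_m$ of distinct vertices. Fix deep triples $(a_r,b_r,\gamma_r)\in F$ for $1\le r\le m$, and require the $r$-th triple to link $z_{r-1}$ to $z_r$.

Fix $z_0$ and reveal $\beta_{z_0}$. This leaves at most one candidate for $z_1$. If the candidate is a new vertex of the cycle, reveal its string. It has the prescribed first $b_1$ bits with probability $2^{-b_1}$. Continuing in this way, we see that there is at most one such path from $z_0$, and that it exists with probability at most $2^{-\sum b_r}$. Arguing backwards from a fixed $z_m$ gives the bound $2^{-\sum a_r}$.

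The expected number of such paths with both ends in $B$ is therefore at most
$$|B|\min\big(2^{-\sum a_r},\,2^{-\sum b_r}\big)\le|B|\prod_{r=1}^m2^{-(a_r+b_r)/2}.$$
Summing over all sequences of deep triples gives at most $|B|\sum_{m\ge1}\theta^m\le|B|$. This proves Claim 2.

By Markov's inequality, the number in Claim 2 is at most $2|B|$ with probability at least $1/2$. So for some choice of the strings this bound and the event of Claim 1 both hold. By (4), the triple of $F$ that links the ends of a $\kappa$-long diagonal is deep. The triangulation from Claim 1 is thus as required. □

The next proof deduces from Lemma 8 a form of Manning's bottleneck property [20]. It then builds a grammar from bounded triangulations, as in [10].

**Lemma 9.** *The group $\Lambda$ is virtually free.*

**Proof.** Take $\kappa$ from Lemma 8, and let $N$ be a multiple of $\kappa$ with
$$\frac N\kappa\Big(\frac N\kappa-1\Big)>2(4N+1).\tag{5}$$
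We claim that for every geodesic $v_{-2N-1},\dots,v_{2N+1}$, every $X$-walk joining its ends comes within distance $2N$ of $v_0$.

Suppose not, and take a shortest walk violating the claim. Together with the geodesic it forms a cycle, which we start at $y_0=v_{2N+1}$. The vertices of this cycle within distance $2N$ of $v_0$ are exactly those of $B=\{v_{-2N},\dots,v_{2N}\}$. Take the triangulation that Lemma 8 gives for $B$, and cut the polygon along all diagonals that are not $\kappa$-long. Each resulting *region* is a polygon whose sides have length at most $\kappa$, and it is triangulated by $\kappa$-long diagonals.

Say that a side of a region *passes* $t$ if it joins $v_i,v_j\in B$ with $i\le t<j$. Exactly one side of the original polygon passes $0$, and each cut diagonal is a side of two regions. So some region $\Pi$ has an odd number of sides passing $0$.

Let $|t|\le N$. A side ending at $v_t$ has its other end in $B$, and it passes exactly one of $t-1$ and $t$. Every other side passes both or neither. Since $\Pi$ has zero or two sides at $v_t$, the parity of the number of its sides passing $t$ is the same as for $t-1$. Hence for each $t$ with $|t|\le N$, some side of $\Pi$ passes $t$. Such a side has an end among $v_{t-\kappa+1},\dots,v_t$. It follows that $\Pi$ has at least $2N/\kappa\ge4$ corners among $v_{-N+1},\dots,v_N$.

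In a triangulated polygon with at least four corners, the diagonals form a connected graph, and every side has an end on a diagonal. Apply this to the sides of $\Pi$ that leave the corners just found in clockwise direction. Both ends of these sides lie in $B$, and each corner belongs to only two sides. So at least $N/\kappa$ vertices of $B$ are pairwise joined by paths of $\kappa$-long diagonals. By (5) this contradicts Lemma 8, and the claim follows.

Put $M=4N+2$. Let $x_0,\dots,x_n$ be an $X$-walk with $n\ge2$ and $\operatorname{dist}(x_0,x_n)\le M$. Then some $x_j$ with $0<j<n$ is within distance $M$ of both ends. If $\operatorname{dist}(x_0,x_n)<M$, take $j=1$. Otherwise take a point $x_j$ within distance $2N$ of the midpoint of a geodesic from $x_0$ to $x_n$.

Consider the ordinary grammar with symbols $A_\gamma$ for $|\gamma|\le M$, axiom $A_1$, and the rules
$$A_{\gamma\gamma'}\to A_\gamma A_{\gamma'},\qquad A_\xi\to\xi\quad(\xi\in X),\qquad A_1\to\epsilon .$$
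By induction on the length, $A_\gamma$ generates all non-empty words over $X$ with value $\gamma$, and it generates no word with another value. So the word problem of $\Lambda$ is context-free, and $\Lambda$ is virtually free by [10,11]. □

### 5.4. The Classification

**Theorem 10.** *Let $\Gamma$ be a finitely generated group, with word problem $\mathrm{WP}$ over any finite non-empty set of monoid generators. The following are equivalent.*

1. *$\Gamma$ is virtually free.*
2. *$\mathrm{WP}$ is context-free.*
3. *$\mathrm{WP}$ is generated by a positional grammar.*
4. *Some positional grammar is exact at infinitely many lengths.*

**Proof.** The implication $1\Rightarrow2$ is due to [10], and $2\Rightarrow3\Rightarrow4$ are clear. Assume 4. By Lemma 5, $\Gamma$ has a narrow subgroup $\Lambda$ of finite index, which is again finitely generated. If $\Lambda$ is amenable, it is virtually cyclic by Lemma 7. Otherwise it is virtually free by Lemma 9. In both cases $\Gamma$ is virtually free. □

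**Corollary 11.** *The word problem of a finitely generated group is generated by a length-dependent grammar, is generated by a position-and-length-dependent grammar, or belongs to CFL/$n$ iff the group is virtually free. If the group is not virtually free, its word problem is not the set of words of positive probability of any LSCFG.*

**Proof.** Combine Theorem 10 with Note 1. □

**Note 2.** Weights may be chosen separately for each $n$. So if $\Gamma$ is not virtually free, the least number of symbols needed to be exact at $n$ tends to infinity along the lengths occurring in $\mathrm{WP}$.

Yamakami's six-letter language [5] is the word problem of $\mathbb Z^5$. Corollary 11 also covers the language with equally many $a$, $b$ and $c$, and the RNA sequences that can be paired completely using pseudoknots. Both are word problems of $\mathbb Z^2$. It further covers non-amenable examples such as the fundamental groups of closed hyperbolic surfaces.

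## 6. Conclusions

We determined the finitely generated groups whose word problem can be generated using length-dependent rules, position-dependent rules or advice. They are exactly those for which an ordinary context-free grammar suffices. We also showed that all three extensions can be removed from languages with arbitrary hairpins over fresh letters inserted, whereas a neutral letter does not suffice even for length-dependency alone.

### 6.1. Consequences for Modelling

Theorem 4(b) locates the benefit of LSCFGs. If such a model inserts hairpins independently and with full support, then the distribution of the remaining letters is already that of an ordinary SCFG. The theorem concerns exact distributions, and the ordinary grammar may have more symbols. It therefore does not conflict with the improved predictions observed for small grammars in [2].

### 6.2. Open Questions

For non-amenable groups our proof gives no explicit rate for the growth in Note 2. It would be interesting to know whether, for finitely presented groups, the number of symbols is either bounded or at least a power of $n$. We also leave open whether Theorem 4(b) has a version for approximate distributions.

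## References

1. Knudsen, B.; Hein, J. RNA secondary structure prediction using stochastic context-free grammars and evolutionary history. *Bioinformatics* **1999**, *15*, 446–454.
2. Weinberg, F.; Nebel, M.E. Applying length-dependent stochastic context-free grammars to RNA secondary structure prediction. *Algorithms* **2011**, *4*, 223–238.
3. Weinberg, F. Position-and-Length-Dependent Context-Free Grammars: A New Type of Restricted Rewriting. Dissertation, TU Kaiserslautern, Germany, 2014.
4. Tadaki, K.; Yamakami, T.; Lin, J.C.H. Theory of one-tape linear-time Turing machines. *Theor. Comput. Sci.* **2010**, *411*, 22–43.
5. Yamakami, T. Swapping lemmas for regular and context-free languages. arXiv:0808.4122.
6. Suzuki, T. A solution to Yamakami's problem on advised context-free languages. arXiv:1502.00367.
7. Ogden, W.; Ross, R.J.; Winklmann, K. An "interchange lemma" for context-free languages. *SIAM J. Comput.* **1985**, *14*, 410–415.
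8. Barrington, D.A.M.; Immerman, N.; Lautemann, C.; Schweikardt, N.; Thérien, D. First-order expressibility of languages with neutral letters or: The Crane Beach conjecture. *J. Comput. Syst. Sci.* **2005**, *70*, 101–127.
9. Fijalkow, N.; Paperman, C. Monadic second-order logic with arbitrary monadic predicates. arXiv:1709.03117.
10. Muller, D.E.; Schupp, P.E. Groups, the theory of ends, and context-free languages. *J. Comput. Syst. Sci.* **1983**, *26*, 295–310.
11. Dunwoody, M.J. The accessibility of finitely presented groups. *Invent. Math.* **1985**, *81*, 449–457.
12. Harrison, M.A. *Introduction to Formal Language Theory*; Addison-Wesley, 1978.
13. Bozapalidis, S.; Louscou-Bozapalidou, O. The rank of a formal tree power series. *Theor. Comput. Sci.* **1983**, *27*, 211–215.
14. Chi, Z. Statistical properties of probabilistic context-free grammars. *Comput. Linguist.* **1999**, *25*, 131–160.
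15. Gromov, M. Groups of polynomial growth and expanding maps. *Publ. Math. IHÉS* **1981**, *53*, 53–78.
16. Van den Dries, L.; Wilkie, A.J. Gromov's theorem on groups of polynomial growth and elementary logic. *J. Algebra* **1984**, *89*, 349–374.
17. Varopoulos, N.T.; Saloff-Coste, L.; Coulhon, T. *Analysis and Geometry on Groups*; Cambridge University Press, 1992.
18. Kesten, H. Full Banach mean values on countable groups. *Math. Scand.* **1959**, *7*, 146–156.
19. Ceccherini-Silberstein, T.; Coornaert, M. *Cellular Automata and Groups*; Springer, 2010.
20. Manning, J.F. Geometry of pseudocharacters. *Geom. Topol.* **2005**, *9*, 1147–1185.
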